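\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{A Short Proof of Joint Normality for Wide Remedians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The remedian reduces $b^{k}$ observations to one by taking medians of
groups of $b$, $k$ times over. \citet{L24} shows that the standardized
mean, median, remedian, and remedian rank are jointly normal in the limit
$b\to\infty$. We give a short, self-contained proof. One change of
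variables yields the remedian's limit. A counting argument then writes the
standardized remedian as the standardized median plus the standardized
rank, up to a negligible error, and these two summands are independent.
The proof needs no almost-sure Bahadur representation, no Berry--Esseen
bound, and no conditional limit theorem. It asks for a derivative of the
distribution function at one point only. The same change of variables
gives the joint limit of componentwise remedians, which differs from the
conjectured one.
\end{abstract}

\section{Introduction}\label{sec:intro}

The \emph{remedian} of \citet{RB90} estimates a median from a stream of
data that is too long to store. Fix a number of rows $k\geq1$ and an odd
width $b=2m+1\geq3$, and put $n\coloneqq b^{k}$. Given
$X_{1},\ldots,X_{n}$:
\begin{enumerate}
\item Cut the current list into consecutive groups of $b$ values.
\item Replace each group by its median.
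\item Stop after $k$ such rounds, when one value remains.
\end{enumerate}
Each round needs one buffer of length $b$, so $kb$ memory cells suffice.
We write $T_{j}$ for the first entry of the list after $j$ rounds. Thus
$T_{0}=X_{1}$, and $T_{k}$ is the remedian. It is one of the observations,
and its rank $R$ among them tells us how far it lies from the sample
median. This paper concerns the joint law of the sample mean, the sample
median, $T_{k}$, and $R$ when $k$ is fixed and $b\to\infty$.

\subsection{Why Is the Limit Normal?}

Near the center of a large sample, the order statistics grow almost
linearly in their index. After standardization, this says that
\begin{equation}\label{eq:idea}
\textsc{remedian}=\textsc{median}+\textsc{rank}+o_{P}(1).
\end{equation}
The mean and the median depend only on which values were observed. The
remedian's rank depends only on the order in which they arrived, so it is
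independent of both. Once the remedian alone is known to be asymptotically
normal, \eqref{eq:idea} forces the rank to be so too, and the whole joint
law follows.

\subsection{Previous Work}

\citet{RB90} describe the remedian's distribution function by a recursion
and study it as $k\to\infty$. \citet{CL93} and \citet{CC05} treat, among
other things, the regime in which $b$ and $k$ both grow. The same recursion
governs iterated majority, for which \citet{AS14} find the large-$k$
scaling limit. Exact results on the rank at width three are due to
\citet{T78} and \citet{CH13}. The joint limit of the mean and the median
goes back to Laplace; see \citet{S73}.

The theorem that we reprove is Theorem~3.6 of \citet{L24}, and his is the
only earlier proof that we know. It has three stages. The first adapts an
argument of \citet{CC05} to find the remedian's limit. The second finds
the limit of the remedian conditional on its rank, and recovers the rank's
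law by Fourier deconvolution. The third conditions on the rank again,
applies the almost-sure representation of \citet{B66}, and integrates the
rank out. Together these stages draw on four auxiliary facts and seven
lemmas.

We borrow four ideas. The recursion is that of \citet{RB90}. The sandwich
in Lemma~\ref{lem:index} is the method by which \citet{G71} proves the weak
form of Bahadur's representation. The independence of ranks and order
statistics is classical \citep[Lemma~13.1]{V98}. Recovering the rank's law
from the remedian's by dividing Fourier transforms is the idea of
\citet{L24}. We prove everything that we use from these sources.

\subsection{Our Contributions}

Two observations shorten the proof; Table~\ref{tab:compare} shows what they
replace. First, if each round of the recursion is viewed on its own scale,
then each round has a limit that can be read off directly. The $k$-fold
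composition never has to be differentiated. Second, the linear expansion
of an order statistic holds at a \emph{random} index, however that index
depends on the data. Applied at $R$, it gives \eqref{eq:idea} as a relation
between random variables, which removes all conditioning on the rank. The
limit theorems of probability that we quote are the i.i.d.\ central limit
theorem, Slutsky's theorem, and L\'evy's continuity theorem.

\begin{table}[t]
\centering\small
\begin{tabular}{p{0.13\textwidth}|p{0.45\textwidth}|p{0.28\textwidth}}
\textsc{Limit} & \citet{L24} & \textsc{This paper}\\
\hline
Remedian & Inductive bounds on two derivatives of an iterated beta CDF,
three Taylor expansions, a distributional identity, and a Berry--Esseen
bound for order statistics & One change of variables,
\eqref{eq:scaled}\\
\hline
Rank & A central limit theorem for beta laws, conditional limits along
sequences of ranks, and deconvolution & Lemma~\ref{lem:index} and
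deconvolution\\
\hline
Joint & Bahadur's theorem, a conditional central limit theorem, and a
Gaussian mixture integral & Lemma~\ref{lem:index} and independence
\end{tabular}
\caption{The ingredients of the two proofs.}
\label{tab:compare}
\end{table}

Section~\ref{sec:prelim} sets out the assumptions and three elementary
tools. Section~\ref{sec:normal} states the limit theorems, which
Appendices~\ref{app:uni} and~\ref{app:joint} deduce from those tools.
Section~\ref{sec:vector} and Appendix~\ref{app:vector} are not needed for
the main theorem. They disprove and correct Conjectures~4.2 and~4.5 of
\citet{L24}. Section~\ref{sec:concl} closes the paper.

\section{Preliminaries}\label{sec:prelim}

After fixing assumptions and notation, we record the effect of one round
of medians, expand an order statistic at a random index, and separate the
remedian's rank from the order statistics.

\subsection{Assumptions}

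We suppose that
\begin{equation}\label{eq:assume}
X_{1},X_{2},\ldots\stackrel{\mathrm{iid}}{\sim}F,\qquad
F(\bar{\mu})=\tfrac12,\qquad
f\coloneqq F'(\bar{\mu})\text{ exists and }0<f<\infty.
\end{equation}
The hypothesis of \citet{L24} implies \eqref{eq:assume}: he requires a
positive, continuous density with a bounded derivative throughout a
neighborhood of the population median $\bar{\mu}$.

Let $X_{(1)}\leq\cdots\leq X_{(n)}$ be the order statistics and
$h\coloneqq(n+1)/2$, so that $X_{(h)}$ is the sample median. A
\emph{rank of the remedian} is any random index $R$ with $X_{(R)}=T_{k}$.
Ties are allowed, and our results hold for every choice of $R$. Put
\[
N(x)\coloneqq\#\{i\leq n:X_{i}\leq x\},\qquad
Z_{n}\coloneqq\frac{n-2N(\bar{\mu})}{\sqrt{n}},\qquad
x_{t}\coloneqq\bar{\mu}+\frac{t}{2f\sqrt{n}}.
\]
By the definition of the derivative, for each fixed $t\in\mathbb{R}$,
\begin{equation}\label{eq:deriv}
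\sqrt{n}\,\bigl(2F(x_{t})-1\bigr)\longrightarrow t.
\end{equation}
We write $\Longrightarrow$ for convergence in distribution, $o_{P}(1)$ for
a term that tends to zero in probability, and $\Phi$ for the standard
normal CDF.

\subsection{One Round of Medians}

The median of $b$ numbers is at most $x$ exactly when at least $m+1$ of
them are. If the numbers are independent and each is at most $x$ with
probability $p$, this happens with probability
$\sum_{i>m}\binom{b}{i}p^{i}(1-p)^{b-i}$. This polynomial equals $1/2$ at
$p=1/2$ and $1$ at $p=1$, and its derivative telescopes to a constant
multiple of $p^{m}(1-p)^{m}$. Now $T_{j+1}$ is the median of $b$
independent copies of $T_{j}$. Substituting $p=(1+u)/2$, we find that for
any $x$ the numbers $\delta_{j}\coloneqq2\Pr(T_{j}\leq x)-1$ satisfy
\begin{equation}\label{eq:round}
\delta_{j+1}=\frac{\int_{0}^{\delta_{j}}(1-u^{2})^{m}\,du}
{\int_{0}^{1}(1-u^{2})^{m}\,du},\qquad0\leq j<k.
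\end{equation}

\subsection{Order Statistics at a Random Index}

\begin{lemma}\label{lem:index}
Assume \eqref{eq:assume}. Let $J=J_{n}\in\{1,\ldots,n\}$ be any random
index for which the sequence
$V_{n}\coloneqq2f\sqrt{n}\,(X_{(J)}-\bar{\mu})$ is tight. Then
\[
V_{n}=Z_{n}+\frac{2J-n}{\sqrt{n}}+o_{P}(1).
\]
\end{lemma}

\begin{proof}
Put $W_{n}\coloneqq Z_{n}+(2J-n)/\sqrt{n}$ and
$D_{n}(t)\coloneqq2\bigl(N(x_{t})-N(\bar{\mu})\bigr)/\sqrt{n}$. Since
$X_{(J)}\leq x_{t}$ exactly when $J\leq N(x_{t})$,
\begin{equation}\label{eq:switch}
V_{n}\leq t\quad\text{if and only if}\quad W_{n}\leq D_{n}(t).
\end{equation}
Up to sign, $N(x_{t})-N(\bar{\mu})$ is binomial. By \eqref{eq:deriv},
$\E D_{n}(t)\to t$ and $\Var D_{n}(t)\leq4|F(x_{t})-\frac12|\to0$, so
$D_{n}(t)=t+o_{P}(1)$ for each fixed $t$.

Fix an integer $L\geq1$, and let $G$ be the finite set of multiples of
$1/L$ in $[-L,L]$. If $|V_{n}|<L$, then $s<V_{n}\leq t$ for two neighbors
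$s,t\in G$, and \eqref{eq:switch} gives $D_{n}(s)<W_{n}\leq D_{n}(t)$. On
that event, therefore,
\[
|V_{n}-W_{n}|\leq\frac1L+\max_{t\in G}|D_{n}(t)-t|=\frac1L+o_{P}(1).
\]
By tightness, taking $L$ large makes both $1/L$ and
$\sup_{n}\Pr(|V_{n}|\geq L)$ as small as we please.
\end{proof}

\subsection{The Rank Is Independent of the Order Statistics}

\begin{fact}\label{fact:indep}
If ties are broken at random, the remedian's rank is independent of
$(X_{(1)},\ldots,X_{(n)})$.
\end{fact}

\begin{proof}
Attach independent uniform labels $U_{i}$ to the data, and let $r_{i}$ be
the lexicographic rank of $(X_{i},U_{i})$. Permuting the pairs changes
neither their joint law nor the order statistics. Hence
$(r_{1},\ldots,r_{n})$ is a uniform permutation independent of the order
statistics. Let $R$ be the remedian of $r_{1},\ldots,r_{n}$. The
nondecreasing map $r\mapsto X_{(r)}$ sends $r_{i}$ to $X_{i}$ and commutes
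with taking medians, so $X_{(R)}=T_{k}$.
\end{proof}

\section{Asymptotic Normality}\label{sec:normal}

We state the limit of the remedian alone and then the joint limit. In both,
$k\geq1$ is fixed, $b\to\infty$ through the odd integers, and
$\tau^{2}\coloneqq(\pi/2)^{k-1}$. The standardized median, remedian, and
rank are
\[
M_{n}\coloneqq2f\sqrt{n}\,(X_{(h)}-\bar{\mu}),\qquad
Y_{n}\coloneqq2f\sqrt{n}\,(T_{k}-\bar{\mu}),\qquad
\rho_{n}\coloneqq2\sqrt{n}\Bigl(\frac{R}{n}-\frac12\Bigr).
\]

\subsection{Univariate Asymptotic Normality}

The following is Theorem~3.1 of \citet{L24}, under our weaker hypothesis.

\begin{theorem}\label{thm:uni}
If \eqref{eq:assume} holds, then
$Y_{n}\Longrightarrow\mathcal{N}(0,\tau^{2})$.
\end{theorem}

\begin{proof}
Appendix~\ref{app:uni} obtains this by rescaling \eqref{eq:round}.
\end{proof}

The sample median is the remedian with one row of width $n$, so the theorem
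also gives $M_{n}\Longrightarrow\mathcal{N}(0,1)$.

\subsection{Multivariate Asymptotic Normality}

We come to the main theorem.

\begin{theorem}\label{thm:joint}
Assume \eqref{eq:assume} and $\sigma^{2}\coloneqq\Var X_{1}<\infty$. Let
$A_{n}\coloneqq n^{-1/2}\sum_{i=1}^{n}(X_{i}-\E X_{1})$ and
$\eta\coloneqq\E|X_{1}-\bar{\mu}|$. Then
\begin{equation}\label{eq:joint}
\begin{pmatrix}A_{n}\\ M_{n}\\ Y_{n}\\ \rho_{n}\end{pmatrix}
\Longrightarrow\mathcal{N}_{4}\left(\mathbf{0},
\begin{pmatrix}
\sigma^{2} & \eta & \eta & 0\\
\eta & 1 & 1 & 0\\
\eta & 1 & \tau^{2} & \tau^{2}-1\\
0 & 0 & \tau^{2}-1 & \tau^{2}-1
\end{pmatrix}\right).
\end{equation}
The joint limit of the last three coordinates requires only
\eqref{eq:assume}.
\end{theorem}

\begin{proof}
Appendix~\ref{app:joint} combines Lemma~\ref{lem:index},
Fact~\ref{fact:indep}, and Theorem~\ref{thm:uni}.
\end{proof}

Dividing the four coordinates by $1$, $2f$, $2f$, and $2$ gives
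Theorem~3.6 of \citet{L24} as he states it. The last coordinate alone is
his Theorem~3.3.

\section{Asymptotic Normality of Componentwise Remedians}\label{sec:vector}

Now let the observations be i.i.d.\ vectors in $\mathbb{R}^{\ell}$, and
suppose that the $r$th component satisfies \eqref{eq:assume} with median
$\bar{\mu}_{r}$ and derivative $f_{r}$, for each $r$. Run one remedian on
each component, standardize it as in section~\ref{sec:normal}, and collect
the results in $\mathbf{Y}_{n}$. Define $\ell\times\ell$ matrices entry by
entry:
\begin{align*}
\mathbf{C}_{0}(r,s) & \coloneqq
4\Pr(X_{1,r}\leq\bar{\mu}_{r},\,X_{1,s}\leq\bar{\mu}_{s})-1,\\
\mathbf{C}_{j+1}(r,s) & \coloneqq\tfrac{2}{\pi}\arcsin\mathbf{C}_{j}(r,s).
\end{align*}

\begin{theorem}\label{thm:vector}
As $b\to\infty$, $\mathbf{Y}_{n}\Longrightarrow
\mathcal{N}_{\ell}(\mathbf{0},\tau^{2}\mathbf{C}_{k-1})$.
\end{theorem}

\begin{proof}
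See Appendix~\ref{app:vector}.
\end{proof}

The arcsine enters here just as it does in the noise stability of majority
\citep[Chapter~5]{O14}. \citet[Proposition~1]{TLMC21} give a related limit
for the componentwise median of means.

In our notation, Conjecture~4.2 of \citet{L24} predicts the covariance
$\tau^{2}\mathbf{C}_{0}$. But $|\frac{2}{\pi}\arcsin c|<|c|$ whenever
$0<|c|<1$. For $k\geq2$ the prediction is therefore correct if and only if
every entry of $\mathbf{C}_{0}$ is $0$ or $\pm1$.

\begin{example}
Conjecture~4.5 of \citet{L24} is the special case in which each vector
lists order statistics from a small buffer. Take the minimum and maximum of
two independent uniform variables on $(0,1)$. Their medians are
$p_{1}=1-1/\sqrt2$ and $p_{2}=1/\sqrt2$, so
\[
\mathbf{C}_{0}(1,2)=4\bigl(p_{2}^{2}-(p_{2}-p_{1})^{2}\bigr)-1
=8\sqrt2-11\approx0.31.
\]
With $k=2$ the limiting correlation is $\mathbf{C}_{1}(1,2)\approx0.20$, so
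this conjecture fails as well. Theorem~\ref{thm:vector} supplies the
correct limit.
\end{example}

\section{Conclusions and Discussion}\label{sec:concl}

The decomposition \eqref{eq:idea} accounts for the shape of the matrix in
\eqref{eq:joint}. Its zeros come from an independence that, with ties
broken at random, is exact at every sample size. Its third row is the sum
of its second and fourth. The recursive structure of the remedian matters
only in Theorem~\ref{thm:uni}. Appendix~\ref{app:joint} applies unchanged
to any rule that selects an observation on the basis of ranks alone and
whose standardized output has a centered normal limit.

\appendix

\section{Proof of Theorem \ref{thm:uni}}\label{app:uni}

\begin{proof}
Fix $t$, take $x=x_{t}$ in \eqref{eq:round}, and put
$z_{j}\coloneqq b^{(k-j)/2}\delta_{j}$. Then $z_{0}\to t$ by
\eqref{eq:deriv}, and $z_{k}=2\Pr(Y_{n}\leq t)-1$. Rescaling the two
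integrals turns \eqref{eq:round} into
\begin{equation}\label{eq:scaled}
z_{j+1}=\frac{\int_{0}^{z_{j}}\bigl(1-v^{2}/b^{k-j}\bigr)^{m}\,dv}
{\int_{0}^{\sqrt{b}}\bigl(1-v^{2}/b\bigr)^{m}\,dv}.
\end{equation}
Recall that $m=(b-1)/2\geq b/3$. The lower integrand is thus at most
$e^{-v^{2}/3}$, and by dominated convergence the denominator tends to
$\int_{0}^{\infty}e^{-v^{2}/2}\,dv=\sqrt{\pi/2}$.

If $j<k-1$, the upper integrand tends to $1$ uniformly on bounded sets, so
$\lim z_{j+1}=\sqrt{2/\pi}\,\lim z_{j}$. By induction,
\begin{equation}\label{eq:zj}
z_{j}\longrightarrow(2/\pi)^{j/2}\,t,\qquad0\leq j\leq k-1.
\end{equation}
In particular $z_{k-1}\to t/\tau$. If $j=k-1$, the upper integrand tends to
$e^{-v^{2}/2}$ uniformly on bounded sets, so
\[
2\Pr(Y_{n}\leq t)-1=z_{k}\longrightarrow
\sqrt{2/\pi}\int_{0}^{t/\tau}e^{-v^{2}/2}\,dv=2\Phi(t/\tau)-1.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:joint}}\label{app:joint}

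\begin{proof}
By Theorem~\ref{thm:uni}, $M_{n}$ and $Y_{n}$ are tight.
Lemma~\ref{lem:index}, with $J=h$ and with $J=R$, gives
\begin{equation}\label{eq:split}
M_{n}=Z_{n}+o_{P}(1),\qquad Y_{n}=Z_{n}+\rho_{n}+o_{P}(1).
\end{equation}
The second relation shows that the choice of $R$ among ties affects
$\rho_{n}$ only by $o_{P}(1)$. We may therefore take $R$ as in
Fact~\ref{fact:indep}. Then $\rho_{n}$ is independent of $(A_{n},Z_{n})$,
which is a function of the order statistics.

We have $Z_{n}=n^{-1/2}\sum_{i=1}^{n}s_{i}$, where $s_{i}=1$ if
$X_{i}>\bar{\mu}$ and $s_{i}=-1$ otherwise. These signs have mean $0$ and
variance $1$, and $\Cov(X_{1},s_{1})=\E[(X_{1}-\bar{\mu})s_{1}]=\eta$. By
the central limit theorem,
\[
(A_{n},Z_{n})\Longrightarrow(A,Z)\sim\mathcal{N}_{2}\left(\mathbf{0},
\begin{pmatrix}\sigma^{2} & \eta\\ \eta & 1\end{pmatrix}\right).
\]
By \eqref{eq:split} and Theorem~\ref{thm:uni},
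$Z_{n}+\rho_{n}\Longrightarrow\mathcal{N}(0,\tau^{2})$. For each real $u$
and all large $n$, independence now gives
\[
\E e^{iu\rho_{n}}=\frac{\E e^{iu(Z_{n}+\rho_{n})}}{\E e^{iuZ_{n}}}
\longrightarrow\frac{e^{-\tau^{2}u^{2}/2}}{e^{-u^{2}/2}},
\]
so $\rho_{n}\Longrightarrow\rho\sim\mathcal{N}(0,\tau^{2}-1)$ by L\'evy's
continuity theorem. By independence again,
$(A_{n},Z_{n},\rho_{n})\Longrightarrow(A,Z,\rho)$ with $\rho$ independent
of $(A,Z)$. Slutsky's theorem and \eqref{eq:split} yield
\[
(A_{n},M_{n},Y_{n},\rho_{n})\Longrightarrow(A,\,Z,\,Z+\rho,\,\rho),
\]
a centered normal vector with the covariance matrix in \eqref{eq:joint}.
Moments of $X_{1}$ were used only for $A_{n}$, so omitting that coordinate
proves the last assertion.
\end{proof}

\section{Proof of Theorem \ref{thm:vector}}\label{app:vector}

Here we also use Lindeberg's central limit theorem and the formula of
\citet{S99}: if $\xi,\xi'$ are jointly normal with means $0$, variances
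$1$, and correlation $c\in[-1,1]$, then
$\E[\sgn\xi\,\sgn\xi']=\frac{2}{\pi}\arcsin c$. Signs of vectors and
inequalities between vectors are taken coordinatewise.

\begin{proof}
Fix $\mathbf{t}\in\mathbb{R}^{\ell}$. Let
$\mathbf{S}_{j}\in\{\pm1\}^{\ell}$ have $r$th coordinate $+1$ exactly when
the value $T_{j}$ computed from the $r$th component is at most
$\bar{\mu}_{r}+t_{r}/(2f_{r}\sqrt{n})$. Then
$\mathbf{S}_{j+1}=\sgn\mathbf{G}_{j}$, where $\mathbf{G}_{j}$ is $b^{-1/2}$
times a sum of $b$ independent copies of $\mathbf{S}_{j}$. Applying
\eqref{eq:zj} to each component gives
\[
\E\mathbf{G}_{j}=\sqrt{b}\,\E\mathbf{S}_{j}\longrightarrow
\begin{cases}
\mathbf{0} & \text{if }j<k-1,\\
\mathbf{t}/\tau & \text{if }j=k-1.
\end{cases}
\]

We show by induction that $\Cov(\mathbf{S}_{j})\to\mathbf{C}_{j}$ for
$j\leq k-1$. This holds for $j=0$ by bounded convergence, because no
component has an atom at its median. If it holds for $j$, then Lindeberg's
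theorem for bounded summands gives
\begin{equation}\label{eq:lindeberg}
\mathbf{G}_{j}-\E\mathbf{G}_{j}\Longrightarrow
\boldsymbol{\xi}_{j}\sim\mathcal{N}_{\ell}(\mathbf{0},\mathbf{C}_{j}).
\end{equation}
Each coordinate of $\boldsymbol{\xi}_{j}$ is standard normal, hence almost
surely nonzero. When $j<k-1$ it follows that
$\mathbf{S}_{j+1}\Longrightarrow\sgn\boldsymbol{\xi}_{j}$, and Sheppard's
formula gives $\Cov(\mathbf{S}_{j+1})\to\mathbf{C}_{j+1}$.

Finally, \eqref{eq:lindeberg} with $j=k-1$ and the symmetry of
$\boldsymbol{\xi}_{k-1}$ give
\[
\Pr(\mathbf{Y}_{n}\leq\mathbf{t})=\Pr(\mathbf{G}_{k-1}>\mathbf{0})
\longrightarrow\Pr(\boldsymbol{\xi}_{k-1}+\mathbf{t}/\tau>\mathbf{0})
=\Pr(\tau\boldsymbol{\xi}_{k-1}\leq\mathbf{t}).\qedhere
\]
\end{proof}

\end{document}
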